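# The Cost of Label Noise in Rank Regression from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank regression from $M$ noisy comparisons among $N$ Gaussian samples in $\mathbb R^d$, when the link function is unknown and the signal strength $\gamma$ of the labels may be arbitrarily small. Up to logarithmic factors, accuracy $\epsilon$ can be guaranteed if and only if $M\ge d/(\epsilon\gamma)^2$ and $N\ge N^*$, where
$$N^*=\sqrt{\frac{d}{\epsilon\gamma}}\,\exp\!\Big(\frac{\log^2(d\epsilon)}{8\log(1/\gamma)}\Big)\qquad\text{for }1<d\epsilon<\gamma^{-2}.$$
For smaller $d\epsilon$ the exponential factor is absent, and for larger $d\epsilon$ we have $N^*=d$. The lower bound on $N$ holds for any number of comparisons, and a polynomial-time estimator meets both bounds at once. We also show that the averaging estimator of Kadıoğlu et al. needs a number of samples that scales as $\gamma^{-2/3}$, whereas its known guarantee scales as $\gamma^{-2}$.

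## 1. Introduction

In rank regression, a learner holds a dataset of samples with features in $\mathbb R^d$, ordered by an unknown linear score. An oracle compares pairs of samples and errs with a probability that depends on the difference of their scores. The learner must find the direction of the score from these answers.

Samples and comparisons are separate resources. Patient images, for instance, may be scarce, while each image can be shown to an expert in many pairs. Kadıoğlu, Tian, Dy, Erdoğmuş, and Ioannidis [1] gave a guarantee that accounts for this reuse, for Gaussian features and an unknown monotone link. If the labels have signal strength $\gamma$, it asks for about $d/(\epsilon\gamma)^2$ samples and $d^2/(\epsilon\gamma)^4$ comparisons to reach relative accuracy $\epsilon$. They leave open the trade-off between samples, comparisons, and label noise, and they ask when comparisons outperform class labels.

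One might expect noise to cost only comparisons, since repeating a query averages the noise out. This fails for an oracle that guesses unless two scores are far apart. Every informative comparison then involves a sample with an extreme score, and repetition does not create such samples. On the other hand, one extreme sample is informative against many ordinary ones. The cost of noise is therefore set by the dependence between pairs, and cannot be read off from results on independent observations.

Our contributions are the following. We determine, up to logarithmic factors, all pairs $(N,M)$ that suffice in the model of [1], for every dimension, accuracy, and noise level. Noise costs no additional samples until $\gamma$ falls to $1/\sqrt{d\epsilon}$, and beyond that point its cost is not a power law. We also find the exact noise exponent of the estimator of [1], and we separate comparisons from class labels. For example, let $\epsilon$ be a small constant and $\gamma=1/d$. The guarantee of [1] asks for $d^3$ samples. Learning from class labels requires $d^2$, and the estimator of [1] needs $d^{5/3}$ for a small mean squared error. The optimal number is $d^{9/8}$.

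## 2. Related Work

In *rank aggregation*, samples have no features. Hajek et al. [5] and Shah et al. [6] obtain minimax rates for parametric models such as Bradley–Terry [2] and Thurstone [3]. The latter work also compares ordinal with cardinal measurements, and our lower bound on $M$ is a routine variant of its arguments. Shah and Wainwright [7] analyze ranking by the number of wins, a statistic that our initialization uses.

For *rank regression* with a known link, Zhu et al. [8] and Li and Xu [10] bound the error of maximum likelihood on a fixed design. Ge et al. [9] study learnability under general noise, with independent pairs or synthesized queries. Zhang [11] locates interpolation and separability thresholds of Bradley–Terry regression when comparisons share samples. Xu et al. [12] use comparisons to reduce the number of real-valued labels in regression. Without noise, Cover [13] counts the orderings that linear scores can induce, and Nguyen et al. [14] observe an error of order $N^{-2}$ when a vector is reconstructed from the ordering of $N$ measurements. This anticipates the factor $\epsilon^{-1/2}$ in $N^*$. None of these works determines how the number of samples must grow with the noise.

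With independent observations, our model is a *single-index model*, for which averaging succeeds with $d/(\epsilon\gamma)^2$ observations [15]. Our estimator borrows two ideas from semiparametric estimation: refining the index at shrinking scales [16], and subtracting a nonparametric fit before correlating with the features [17]. We control self-normalized sums by conditioning on magnitudes, as in Efron [18]. Our hard instance is a noisy form of Luce's just noticeable difference [4].

The closest work is [1], whose model and noise parameter we adopt. To our knowledge, its guarantee is the best previous one for this model, and no lower bound on $N$ that grows with the noise was known.

## 3. Problem Formulation

**Notation.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for Euclidean and spectral norms, and $\|x\|_\Sigma^2=x^\top\Sigma x$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

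**Generative Model.** As in [1], the features $X_1,\dots,X_{2N}$ are i.i.d. $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, and the second half is unlabeled. The pairs $(I_m,J_m)$, $m\in[M]$, are i.i.d. uniform on $[N]^2$ and independent of the features. The labels $Y_m\in\{\pm1\}$ are conditionally independent, with
$$\Pr(Y_m=1\mid X,I_m,J_m)=f\big(\beta^\top(X_{I_m}-X_{J_m})\big).$$
Here $\beta\ne0$. The link $f$ is non-decreasing and continuously differentiable, has limits $0$ and $1$, and satisfies $f(-x)=1-f(x)$.

All estimators that we analyze are equivariant under affine changes of the features. In proofs we therefore take $\mu=0$ and $\Sigma=I$, and write
$$\theta=\beta/\|\beta\|_\Sigma,\qquad s_i=\theta^\top X_i,\qquad h(s)=2f(\|\beta\|_\Sigma\,s)-1 .$$
A comparison of $i$ with $j$ has mean $h(s_i-s_j)$. The *response* $h$ is odd, and $h'$ is a probability density on $[0,\infty)$.

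**Label Noise.** In [1], noise is measured by $c_1=4\,\mathbb E f'(\beta^\top(X_1-X_2))$. We use its scale-free form, the *signal strength*
$$\gamma(h)=\frac{\sqrt\pi}{2}\,c_1\|\beta\|_\Sigma=\int_0^\infty e^{-t^2/4}h'(t)\,dt\in(0,1).\tag{1}$$
It tends to $1$ for a noiseless oracle and to $0$ for one that guesses. Let $\mathcal P(\gamma)$ be the set of models $(\mu,\Sigma,\beta,f)$ with $\gamma(h)\ge\gamma$.

Every response is a mixture of *threshold responses*:
$$h=\int_0^\infty h_t\,h'(t)\,dt,\qquad h_t(s)=\operatorname{sign}(s)\,\mathbf 1_{|s|>t}.\tag{2}$$
The response $h_t$ has signal strength $e^{-t^2/4}$.

**Parameter Estimation.** We measure error by the angle $\angle(\hat\beta,\beta)$ in the inner product given by $\Sigma$. It equals $\pi$ times the probability that $\hat\beta$ misorders a fresh pair. The *averaging estimator* of [1] is
$$\hat\beta_{\rm avg}=\frac1M\sum_{m=1}^M Y_m\hat\Sigma^{-1}(X_{I_m}-X_{J_m}),\qquad\hat\Sigma=\frac{1}{N-d-2}\sum_{i>N}(X_i-\hat\mu)(X_i-\hat\mu)^\top,$$
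where $\hat\mu$ is the mean of the unlabeled half.

Throughout, $d\ge2$, $0<\epsilon\le1/250$, and $0<\gamma\le1/2$. We set
$$\Lambda=\log\frac{d}{\epsilon\gamma},\qquad T=2\sqrt{\log(1/\gamma)},$$
so that $\Lambda>6$ and $h_T$ has signal strength $\gamma$.

## 4. Technical Preliminary

We collect the standard facts that we need. The first converts correlations into derivatives of the response.

**Lemma 1** (Stein [20]). *If $z\sim\mathcal N(0,1)$ and $g$ is bounded, monotone, and continuously differentiable, then $\mathbb E[zg(z)]=\mathbb E g'(z)$.*

The second underlies the lower bounds. Here $H$ denotes entropy.

**Lemma 2** (Fano; see [21]). *Let $A$ take at most $k$ values, and let some function of $B$ differ from $A$ with probability $p$. Then $H(A\mid B)\le\min\{\log2,\ p\log(e/p)\}+p\log k$.*

We use the following tail bounds for counts and for sums of labels.

**Lemma 3** (Chernoff, Bernstein, Hoeffding; see [22]).

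(a) *A sum of independent $[0,b]$-valued variables with total mean $m$ is below $m/2$ with probability at most $e^{-m/(8b)}$. It exceeds $x\ge6m$ with probability at most $2^{-x/b}$.*

(b) *A difference of two independent Poisson variables whose means sum to $m$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2m+x)}$.*

(c) *For independent uniform signs $\sigma_i$ and fixed $b$, $\Pr(\sum_i\sigma_ib_i<-x\|b\|)\le e^{-x^2/2}$.*

The last fact concerns the unlabeled half of the dataset.

**Lemma 4** ([22, 23]). *Let $\mu=0$, $\Sigma=I$, and $N\ge8d$. For $1\le x\le\sqrt N$, we have $\|\hat\mu\|+\|\hat\Sigma-I\|\le C(\sqrt d+x)/\sqrt N$ with probability at least $1-Ce^{-x^2}$. Moreover,*
$$\mathbb E\hat\Sigma^{-1}=I,\qquad\mathbb E\hat\Sigma^{-2}=\frac{(N-2)(N-d-2)}{(N-d-1)(N-d-4)}\,I.$$

## 5. Main Results

Define
$$N^*=N^*(d,\epsilon,\gamma)=\begin{cases}\sqrt{d/(\epsilon\gamma)},&d\epsilon\le1,\\[4pt]\sqrt{d/(\epsilon\gamma)}\ \exp\!\Big(\dfrac{\log^2(d\epsilon)}{8\log(1/\gamma)}\Big),&1<d\epsilon<\gamma^{-2},\\[8pt]d,&d\epsilon\ge\gamma^{-2}.\end{cases}$$
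The formula makes sense for every $\gamma\in(0,1]$. Our first lemma explains where it comes from.

**Lemma 5.** *Let $t\ge0$ and $K=N^*(d,\epsilon,e^{-t^2/4})$. There are $0\le u\le v$ with $u+v=t$ such that*
$$Ke^{-u^2/2}\ge d,\qquad Ke^{-v^2/2}\ge1,\qquad K^2e^{-(u^2+v^2)/2}\ge d/\epsilon.\tag{3}$$
*The first and third relations are equalities when $1<d\epsilon<e^{t^2/2}$. Moreover, $\log N^*$ is a non-decreasing, $\frac12$-Lipschitz function of $\log(1/\gamma)$. In particular, $d\le N^*\le d/\sqrt{\epsilon\gamma}$.*

The proof is in Appendix A. To interpret (3), consider the response $h_t$ on $K$ samples. About $Ke^{-u^2/2}$ samples have scores near $u$, and about $Ke^{-v^2/2}$ have scores near $-v$. Comparisons between these two sets lie near the threshold. The larger set must span $d$ dimensions, and the smaller must be non-empty. Together they must form $d/\epsilon$ pairs, so that $d$ pairs fall within $\epsilon$ of the threshold. Theorem 1 shows that no estimator avoids these requirements.

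**Theorem 1.** *Suppose that*
$$N\le\frac{cN^*}{\Lambda}\qquad\text{or}\qquad M\le\frac{cd}{\epsilon^2\gamma^2}.$$
*Then, for every estimator, some model in $\mathcal P(\gamma)$ has $\Pr(\angle(\hat\beta,\beta)>\epsilon)\ge1/2$. This holds even if $\mu$, $\Sigma$, $f$, and $\|\beta\|_\Sigma$ are known. The bound on $N$ holds for any number of comparisons, even if they are chosen adaptively.*

Theorem 2 shows that both bounds can be met together, for every link.

**Theorem 2.** *There are an absolute constant $C_0$ and a polynomial-time estimator, given only the data, $\epsilon$, and $\gamma$, with the following property. If*
$$N\ge\Lambda^{C_0}N^*\qquad\text{and}\qquad M\ge\Lambda^{C_0}\frac{d}{\epsilon^2\gamma^2},$$
*then $\Pr(\angle(\hat\beta,\beta)\le\epsilon)\ge0.9$ for every model in $\mathcal P(\gamma)$.*

Up to logarithmic factors, then, a surplus of either resource does not reduce the worst-case need for the other. If $\epsilon$ is constant and $\gamma=d^{-g}$, the optimal number of samples is $d$ for $g\le1/2$ and $d^{(2g+1)^2/(8g)}$ for $g\ge1/2$.

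Next, we determine how far the analysis of the averaging estimator itself can be improved.

**Theorem 3.** *For $N\ge\max\{8d,\gamma^{-2/3}\}$,*
$$c\Big(\frac{d}{N\gamma^{2/3}\log(1/\gamma)}+\frac{d}{M\gamma^2}\Big)\le\sup_{\mathcal P(\gamma)}\frac{\mathbb E\|\hat\beta_{\rm avg}-c_1\beta\|_\Sigma^2}{\|c_1\beta\|_\Sigma^2}\le C\Big(\frac{d}{N\gamma^{2/3}}+\frac{d}{M\gamma^2}\Big).$$

The proof is in Appendix H. Two score differences that share a sample have correlation $1/2$. Hence both exceed $T$ with probability about $\gamma^{4/3}$, which is the exponent in Gaussian hypercontractivity [19]. Dividing by the squared signal $\gamma^2$ leaves $\gamma^{-2/3}$.

Finally, we compare with class labels of the same quality. In the *class label model*, each query returns a fresh label for a uniformly chosen sample $i$, with mean $h(\sqrt2\,s_i)$. Since $\sqrt2\,s_i$ and $s_i-s_j$ have the same law, a single class label has the same noise distribution as a single comparison.

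**Corollary 1.** *In the class label model, the conclusion of Theorem 1 holds if $N\le cd/(\epsilon\gamma\Lambda^2)$ or $M\le cd/(\epsilon\gamma)^2$.*

Since $N^*\le d/\sqrt{\epsilon\gamma}$, comparisons save at least a factor $(\epsilon\gamma)^{-1/2}$ in samples and need no more queries, up to logarithms. Table 1 summarizes these results.

**Table 1.** Worst-case requirements at signal strength $\gamma$, without logarithmic factors.

| Setting | Samples | Queries | Status |
|---|---|---|---|
| Guarantee of [1], with $\Sigma=I$ | $d/(\epsilon\gamma)^2$ | $d^2/(\epsilon\gamma)^4$ | sufficient |
| Class labels, any estimator | $d/(\epsilon\gamma)$ | $d/(\epsilon\gamma)^2$ | necessary |
| Averaging estimator, in mean square | $d/(\epsilon^2\gamma^{2/3})$ | $d/(\epsilon\gamma)^2$ | tight |
| Comparisons, best estimator | $N^*$ | $d/(\epsilon\gamma)^2$ | tight |

These bounds concern the worst link of a given strength. If $f$ is concave on $[0,\infty)$, as in the Bradley–Terry model, Lemma 8 below holds with $t=0$. The proof of Theorem 2 then works with $N^*(d,\epsilon,1)$ in place of $N^*$. The weaker property that $f'$ is largest at zero, mentioned in [1], does not help; see the end of Section 6.

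## 6. Proof of Theorem 1

We draw $\theta$ from a local packing and show that the data carry too little information about it. For the bound on $N$, we give the learner the mean of every comparison and then find a short description of all these means. We start with the packing.

**Lemma 6.** *There are a unit vector $\theta_0$ and a finite set $\Theta$ of unit vectors within distance $250\epsilon$ of $\theta_0$ with the following property. If $\theta$ is uniform on $\Theta$ and its mutual information with the data is at most $d/2$, then every estimator has $\Pr(\angle(\hat\beta,\theta)>\epsilon)\ge0.57$.*

The proof is in Appendix B. Let $\theta$ be uniform on $\Theta$ and independent of the features. Let $Z$ be the matrix with entries $Z_{ij}=h_T(s_i-s_j)$.

**Lemma 7.** *Let $N\le e^\Lambda$. Then*
$$H(Z\mid X)\le C\Lambda^2\epsilon\gamma N^2.\tag{4}$$
*For all $0\le u\le v$ with $u+v=T$, we also have*
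$$H(Z\mid X)\le C\Lambda Ne^{-u^2/2}+C\Lambda^2\epsilon N^2e^{-(u^2+v^2)/2}\,\mathbf 1_{u>0}.\tag{5}$$

The proof is in Appendix C. Bound (4) lists the pairs on which a prediction based on $\theta_0$ fails. This is wasteful when those pairs share few samples. Bound (5) first describes the scores of all samples with $|s_i|>u$, and lists only the failures that remain.

**Samples.** Let $N\le cN^*/\Lambda$. We apply Lemma 7 in one of three ways.

- If $d\epsilon\le1$, then (4) gives $H(Z\mid X)\le Cd(\Lambda N/N^*)^2$.
- If $d\epsilon\ge\gamma^{-2}$, then (5) with $u=0$ gives $H(Z\mid X)\le Cd\,\Lambda N/N^*$.
- Otherwise, take $u,v$ from Lemma 5 with $t=T$. The equalities in (3) turn (5) into $H(Z\mid X)\le Cd\,[\Lambda N/N^*+(\Lambda N/N^*)^2]$.

In each case $H(Z\mid X)\le d/2$ for small $c$. Under the response $h_T$, any sequence of comparisons can be simulated from $(X,Z)$ and independent randomness. Since $X$ is independent of $\theta$, the information in the data is at most $H(Z\mid X)$, and Lemma 6 applies.

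The response $h_T$ is not differentiable. We replace it by a smooth odd $h$ whose derivative on $[0,\infty)$ is a density supported in $[T-\eta,T]$. Then $\gamma(h)\ge\gamma$. For every $\theta$, we have $h(s_i-s_j)=Z_{ij}$ for all pairs except with probability $N^2\eta$. Taking $\eta=0.01/N^2$ leaves an error probability of at least $0.56$.

**Comparisons.** Take the Bradley–Terry response $h(s)=\tanh(bs)$. By Lemma 1, $\gamma(h)=\frac{\sqrt\pi}2\mathbb E[S\tanh(bS)]$ with $S\sim\mathcal N(0,2)$. This is concave in $b$ and increases from $0$ to $1$, so it equals $\gamma$ for some $b\le C\gamma$.

Bernoulli laws with logits $x$ and $y$ have Kullback–Leibler divergence at most $(x-y)^2/8$. The divergence between the laws of the data under $\theta$ and $\theta_0$ is therefore at most $Mb^2\|\theta-\theta_0\|^2\le CM\gamma^2\epsilon^2$. This bounds the mutual information, and Lemma 6 applies when $M\le cd/(\epsilon\gamma)^2$. ∎

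Corollary 1 follows in the same way. Its bound on $M$ is unchanged. For its bound on $N$, the proof of (4) applies to the $N$ variables $h_T(\sqrt2s_i)$ and bounds their conditional entropy by $C\Lambda^2\epsilon\gamma N$.

For any given $M$, the hard link can also be made strictly increasing, with $f'$ largest at zero. To do so, mix the smoothed threshold with weight $0.01/M$ of $\tanh(bs)$, for a large $b$. The signal strength stays at least $\gamma$, and the law of the data changes by at most $0.01$ in total variation.

## 7. Proof of Theorem 2

The estimator repeatedly forms weighted sums of feature vectors. The weights depend on the features only through one or two directions, so in all other directions each sum is Gaussian noise of a known size. This lets us recognize good weights without knowing the link. We first obtain a rough direction from win counts, and then reduce its error geometrically.

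**Conventions.** Let $L=\Lambda+L_0$, $Q=L^q$, and $w=1/L$. We first choose the absolute constant $q$ large. We then choose $L_0$ large, in particular so that $Q\le e^L$.

We write $a\lesssim b$ if $a\le L^Cb$ with $C$ independent of $q$ and $L_0$. Thus a quantity that is $\gtrsim\sqrt Q$ exceeds any fixed power of $L$ that we need. A quantity is *negligible* if it is at most $e^{-cL^2}$. It remains negligible after multiplication by $e^{CL}$.

**Reductions.** If $N\ge Qd/(\epsilon\gamma)^2$, the averaging estimator succeeds by Theorem 3 and Markov's inequality. Assume otherwise.

Let $M_0=\lceil Q^2d/(\epsilon\gamma)^2\rceil$, and keep only a $\mathrm{Poisson}(M_0/2)$ number of comparisons. For large $C_0$, this many are available except with negligible probability. Each unordered pair of distinct samples is now compared an independent $\mathrm{Poisson}(\lambda)$ number of times, where $\lambda=M_0/N^2$. We may orient a comparison either way by changing the sign of its label.

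Divide $[N]$ into groups of size $n=\lfloor N/(50L)\rfloor$. For large $C_0$,
$$n\ge QN^*,\qquad\lambda n^2\ge\frac{Qd}{\epsilon^2\gamma^2},\qquad\lambda n\ge1.\tag{6}$$
The quantities $N$, $M_0$, $\lambda$, and $1/\lambda$ are at most $e^{CL}$. By Lemma 4, $\|\hat\mu\|+\|\hat\Sigma-I\|\le L^{-10}$ except with negligible probability. We condition on such $\hat\mu,\hat\Sigma$.

**The Estimator.** It has two stages, which share a selection step.

*Selection.* The input is a group $G$, a family of *candidates* $a\in\mathbb R^G$, and possibly a vector $p\in\mathbb R^G$. Let $\Pi$ be the projection orthogonal to the constant vector and to $p$. For each $a\neq0$, compute
$$g_a=\frac{1}{\|a\|}\hat\Sigma^{-1}\sum_{i\in G}(\Pi a)_iX_i.$$
Return $\hat g=g_a/\|g_a\|_{\hat\Sigma}$ for the candidate that maximizes $\|g_a\|_{\hat\Sigma}$. Return $0$ if no $g_a$ is nonzero.

*Initialization.* Take three groups $G_1,G_2,G_3$. The *net wins* of a sample against a set are its wins minus its losses against that set. Let $B_k$ consist of the $k$ samples of $G_2$ with the fewest net wins against $G_1$. Let $b_i^k$ be the net wins of $i\in G_3$ against $B_k$. Run the selection step on $G_3$ with the candidates
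$$a_i=\min\{\max\{b_i^k-\tau,-\tau_1\},\tau_2\},\tag{7}$$
for all $k\in[n]$ and all integers $|\tau|\le M_0$ and $0\le\tau_1,\tau_2\le M_0$. Set $\psi=\hat g$.

*Refinement.* For $r=L^{-4},\ 0.9L^{-4},\ 0.9^2L^{-4},\dots$, as long as $r>\epsilon$, take four fresh groups $G_1,\dots,G_4$ and perform the following round.

1. Compute the predicted scores $p_i=\psi^\top(X_i-\hat\mu)$.
2. Partition $\mathbb R$ into bins of length $r$. Let $\hat h(x)$ be the average label of the comparisons $(i,j)\in G_1\times G_2$ with $p_i-p_j$ in the bin of $x$, or $0$ if there are none.
3. For $u',v'\in w\mathbb Z\cap[0,L]$, let $\mathcal I=[u'-6w,u'+6w]$ and $\mathcal J=[-v'-w,-v'+w]$. Define a candidate on $G_4$ by
$$a_i=\mathbf 1_{p_i\in\mathcal I}\sum_{j\in G_3:\,p_j\in\mathcal J}\ \sum_{\text{labels }Y\text{ of }(i,j)}\big(Y-\hat h(p_i-p_j)\big).\tag{8}$$
4. Run the selection step on $G_4$ with these candidates and $p$. Replace $\psi$ by $\psi+(r/4)\hat g$, normalized in $\|\cdot\|_{\hat\Sigma}$.

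The output is the final $\psi$. There are at most $10L$ rounds, so there are enough groups. The running time is polynomial in $N$, $M$, and $d$.

**Analysis.** We first show that every response has a short window that carries a substantial share of its signal.

**Lemma 8.** *If $\gamma(h)\ge\gamma$, there is $t\in[0,3\sqrt L]$ such that $\Delta=h(t+w)-h(t-w)$ satisfies*
$$\Delta e^{-t^2/4}\ge\frac{\gamma}{4L^2},\qquad h(t+10w)-h(t-10w)\le20\Delta.$$

The proof is in Appendix D. Fix this $t$, and take $u,v$ from Lemma 5. Since $\Delta\le2$, we have $e^{-t^2/4}\ge\gamma/(8L^2)$. Lemma 5 then gives $N^*(d,\epsilon,e^{-t^2/4})\le3LN^*$. Put $n_1=ne^{-u^2/2}$ and $n_2=ne^{-v^2/2}$. From (3), (6), and $u^2+v^2\le t^2$, we obtain
$$n_1\gtrsim Qd,\qquad n_2\gtrsim Q,\qquad n_1n_2\gtrsim\frac{Qd}\epsilon,\qquad\lambda n_1n_2\Delta^2\ge\lambda n^2e^{-t^2/2}\Delta^2\gtrsim\frac{Qd}{\epsilon^2}.\tag{9}$$

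Each selection step aims at a unit vector $\nu$. In the initialization, $\nu=\theta$. In a refinement round, $\nu$ is the normalized component of $\theta$ orthogonal to $\psi$. Let $z_i=\nu^\top X_i$ and
$$\rho(a)=a^\top z/\|a\|,\qquad\rho(0)=0.$$
Call a candidate *good* if $\rho(a)\ge L^{12}\sqrt d$. One good candidate is enough.

**Lemma 9.** *Consider the initialization, or a round with $0<\angle(\psi,\theta)\le r$. Except with negligible probability, if some candidate is good then $\|\hat g-\nu\|\le L^{-9}$.*

The proof, in Appendix E, uses the monotonicity of $h$ to exclude candidates that point toward $-\nu$. We certify good candidates through two moments.

**Lemma 10.** *Let the pairs $(a_i,z_i)$ be conditionally independent given a $\sigma$-field $\mathcal F$. Suppose that $\mathbb E[a^\top z\mid\mathcal F]\ge A>0$ except with negligible probability, and that $\mathbb E\sum_ia_i^2(1+z_i^2)\le V$. If $A^2/V\gtrsim\sqrt Q\,d$, then $a$ is good with probability at least $1-2L^{-2}$.*

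*Proof.* The variable $(a^\top z-\mathbb E[a^\top z\mid\mathcal F])^2+\|a\|^2$ has mean at most $V$. It is at most $L^2V$ with probability at least $1-L^{-2}$. If the conditional mean is also at least $A$, then $\rho(a)\ge A/(L\sqrt V)-1$. ∎

The next two lemmas supply the good candidates.

**Lemma 11.** *With probability at least $1-3L^{-2}$, some candidate (7) is good.*

The proof is in Appendix F. When samples are plentiful, clipped win counts against all of $G_2$ suffice. When they are scarce, some $B_k$ isolates the few samples with very low scores, and these serve as the opponents.

**Lemma 12.** *Condition on all earlier stages, and suppose that $r/2\le\angle(\psi,\theta)\le r$. With probability at least $1-3L^{-2}$, some candidate (8) is good.*

The proof is in Appendix G. It shows that $A^2/V\gtrsim\min\{\lambda n_1n_2r^2\Delta^2,\ rn_1n_2,\ n_1\}$, and (9) controls all three terms.

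We now combine these results. By Lemmas 9 and 11, the initialization gives $\angle(\psi,\theta)\le L^{-4}$. Suppose that a round starts with angle $\phi\le r$.

- If $\phi<r/2$, the update turns $\psi$ by at most $0.3r$, whatever $\hat g$ is.
- If $\phi\ge r/2$, Lemmas 9 and 12 give $\|\hat g-\nu\|\le L^{-9}$. The new angle is then at most $\phi-\arctan(r/4)+0.01r$.

In both cases the round ends with angle at most $0.9r$, so the final angle is at most $\epsilon$. The total failure probability is at most $4(10L+1)L^{-2}$, which is below $0.1$ for large $L_0$. ∎

## 8. Conclusion

Label noise affects the two resources of rank regression differently. The number of comparisons grows as $\gamma^{-2}$, as it would for independent observations. The number of samples grows at most as $\gamma^{-1/2}$, and not at all in high dimension, because reuse lets a few extreme samples inform many comparisons. Our bounds match only up to powers of $\log(d/(\epsilon\gamma))$, which we have not optimized. The form of $N^*$ comes from the Gaussian tail, and its analogue for other feature distributions remains open.

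## Appendix A. Proof of Lemma 5

Let $D=\log(d\epsilon)$. There are three cases, and each gives (3).

- If $D\le0$, take $u=v=t/2$. Then $Ke^{-u^2/2}=\sqrt{d/\epsilon}\ge d$.
- If $D\ge t^2/2$, take $u=0$ and $v=t$. Then $K=d$ and $Ke^{-v^2/2}\ge1/\epsilon$.
- Otherwise, take $u=t/2-D/t$ and $v=t/2+D/t$. Since $\log K=\frac12\log(d/\epsilon)+t^2/8+D^2/(2t^2)$, we get $Ke^{-u^2/2}=d$ and $Ke^{-v^2/2}=1/\epsilon$.

As a function of $\ell=\log(1/\gamma)$, $\log N^*$ is continuous. Its derivative in the three regimes of the definition is $\frac12$, $\frac12-D^2/(8\ell^2)$, and $0$. The middle value lies in $[0,\frac12]$, because $0<D<2\ell$ there. Finally, $N^*=\max\{d,\sqrt{d/\epsilon}\}$ at $\ell=0$, which gives the last claim. ∎

## Appendix B. Proof of Lemma 6

Take a maximal $3\epsilon$-separated subset of the ball of radius $3e^4\epsilon<1$ in $\mathbb R^{d-1}$. By a volume comparison, it has at least $e^{4(d-1)}\ge e^{2d}$ points. Let $\Theta$ be its image under $x\mapsto(\sqrt{1-\|x\|^2},x)$, and let $\theta_0=(1,0,\dots,0)$. Every point of $\Theta$ is within $3\sqrt2e^4\epsilon\le250\epsilon$ of $\theta_0$.

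Distinct points make an angle of at least $3\epsilon$, so an estimate within angle $\epsilon$ identifies $\theta$. By Lemma 2, identification fails with probability at least $1-(d/2+\log2)/(2d)\ge0.57$. ∎

## Appendix C. Proof of Lemma 7

Let $\delta=e^{-3\Lambda}$ and $\tau=750\epsilon\sqrt\Lambda\ge\delta$. The scores $s_i$ are i.i.d. standard Gaussian, and
$$\Pr(|s_i-\theta_0^\top X_i|>\tau)\le e^{-9\Lambda/2}\le\delta.$$
The function $p\log(e/p)$ increases on $[0,1]$, so it is at most $(1+3\Lambda)(p+\delta)$. By Lemma 2, a variable with at most three values that can be predicted with error probability $p$ has conditional entropy at most
$$C\Lambda(p+\delta).\tag{10}$$

We predict $Z_{ij}$ conservatively. If $\tilde s_i,\tilde s_j$ are within $\eta$ of $s_i,s_j$, then
$$h_{T+2\eta}(\tilde s_i-\tilde s_j)\ne Z_{ij}\quad\text{implies}\quad T<|s_i-s_j|\le T+4\eta.\tag{11}$$

**Proof of (4).** Use $\tilde s_i=\theta_0^\top X_i$ and $\eta=\tau$. Beyond $T$, the density of $s_i-s_j$ is at most $\gamma$. The prediction therefore fails with probability at most $8\tau\gamma+2\delta$. Summing (10) over all pairs, and using $\delta\le\epsilon\gamma$, gives (4).

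**Proof of (5).** Call $i$ *extreme* if $|s_i|>u$. Let $W_i=\lfloor s_i/\delta\rfloor$ if $i$ is extreme, and let $W_i$ be a blank symbol otherwise.

A sample is extreme with probability at most $e^{-u^2/2}$, and $e^{-u^2/2}\ge\sqrt\gamma\ge\delta$. Given that $i$ is extreme, the integer $W_i$ has $\mathbb E|W_i|\le(u+2)/\delta$. An integer variable with mean absolute value at most $b$ has entropy at most $C+\log(1+b)$. Since $u\le\sqrt\Lambda$, this and (10) give
$$H(W_i)\le C\Lambda e^{-u^2/2}.$$

Now let $\tilde s_i=\delta W_i$ for extreme samples, and $\tilde s_i=\theta_0^\top X_i$ for the others. Predict $Z_{ij}$ as in (11), with $\eta=\delta$ if both samples are extreme and $\eta=\tau$ otherwise. This prediction is a function of $(X,W)$.

Failures in which both samples are extreme have probability at most $C\delta$. So do failures in which some $\tilde s$ is off by more than $\tau$. To bound the remaining failures, let $\varphi$ be the standard Gaussian density. The product $\varphi(x)\varphi(T-x)$ increases for $x\le T/2$, so
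$$\Pr\big(|s_i|\le u,\ T<s_i-s_j\le T+4\tau\big)\le4\tau\int_{-u}^u\varphi(x)\varphi(T-x)\,dx\le8u\tau\varphi(u)\varphi(v).$$
The cases with the opposite sign, or with $i$ and $j$ exchanged, are symmetric. Hence
$$H(Z\mid X)\le\sum_iH(W_i)+\sum_{i<j}H(Z_{ij}\mid X,W)\le C\Lambda Ne^{-u^2/2}+C\Lambda N^2\big(u\tau e^{-(u^2+v^2)/2}+\delta\big).$$
Finally, $u\tau\le C\epsilon\Lambda\mathbf 1_{u>0}$ and $N\delta\le e^{-2\Lambda}\le e^{-u^2/2}$. ∎

## Appendix D. Proof of Lemma 8

Let $\Delta(x)=h(x+w)-h(x-w)$, which is even in $x$. Let $t\ge0$ maximize $e^{-x^2/4}\Delta(x)$.

The part of the integral (1) beyond $T+2$ is at most $\gamma/e$, so the part over $[0,T+2]$ is at least $\gamma/2$. Since $T\le2\sqrt L$, this interval is covered by at most $L^2$ intervals of length $2w$. On each of them, $e^{-x^2/4}$ varies by a factor of at most $2$. One of them therefore has a center $x$ with $e^{-x^2/4}\Delta(x)\ge\gamma/(4L^2)$. This proves the first claim, and $\Delta\le2$ then gives $t\le3\sqrt L$.

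For $|x-t|\le10w$, maximality gives $\Delta(x)\le e^{(x^2-t^2)/4}\Delta\le2\Delta$. Summing over ten adjacent intervals proves the second claim. ∎

## Appendix E. Proof of Lemma 9

Condition on all earlier stages. Generate each label of a pair $(i,j)$ from its own uniform variable $U$, by setting $Y=1$ if and only if $U\le(1+h(s_i-s_j))/2$. Let $\omega$ consist of these uniform variables, the Poisson counts, the features outside $G$, and, in a refinement round, the vector $p$.

The vector $z$ is standard Gaussian and independent of $\omega$. Given $\omega$, the score $s_i$ of $i\in G$ is an increasing function of $z_i$. Hence, in both (7) and (8), each entry $a_i$ is a function of $(z_i,\omega)$ that is non-decreasing in $z_i$. There are at most $e^{CL}$ candidates, so we may take union bounds over them.

**The sum is nearly parallel to $\nu$.** Consider $\hat\Sigma g_a=\|a\|^{-1}\sum_i(\Pi a)_iX_i$.

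- In a refinement round it has no component along $\psi$, because $\psi^\top X_i$ is an affine function of $p_i$.
- Its component along $\nu$ differs from $\rho(a)$ by at most $\|z-\Pi z\|$. This is the norm of a standard Gaussian vector of dimension at most two.
- Given $(z,\omega)$, its other components are independent centered Gaussians of variance at most one.

Thus, except with negligible probability, all nonzero candidates satisfy
$$\|\hat\Sigma g_a-\rho(a)\nu\|\le3L\sqrt d.\tag{12}$$

**The coefficient is not very negative.** Fix a candidate, and condition on $\omega$ and on all $|z_i|$. The variables $a_iz_i$ are then independent. Each takes two equally likely values, whose sum is non-negative by monotonicity.

If one of the two values is negative, call it $-m_i$; the other is then at least $m_i$. If neither is negative, set $m_i=0$. In both cases $a_iz_i\ge\sigma_im_i$ for independent uniform signs $\sigma_i$, and $m_i\le|a_iz_i|$. By Lemma 3(c), except with negligible probability,
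$$a^\top z\ge-L\|m\|\ge-L\max_i|z_i|\,\|a\|\ge-L^2\|a\|.$$
Hence all candidates have $\rho(a)\ge-L^2$.

Suppose that some candidate is good. By (12) and $\|\hat\Sigma-I\|\le L^{-10}$, the selected candidate has $|\rho(a)|\ge L^{12}\sqrt d/2$. Its $\rho(a)$ is therefore positive. Using (12) again gives $\|\hat g-\nu\|\le CL^{-10}\le L^{-9}$. ∎

## Appendix F. Proof of Lemma 11

Here $z_i=s_i$. Define $u_0\ge0$ by $ne^{-u_0^2/2}=\sqrt Q\,d$. By (9), $u_0\ge u$. Let
$$x=\min\{u_0,t/2\},\qquad y=t-x,\qquad m_1=ne^{-x^2/2},\qquad m_2=ne^{-y^2/2}.$$
Then $u\le x\le y\le v$, and (9) gives
$$m_1\ge\sqrt Q\,d,\qquad m_2\gtrsim Q,\qquad\lambda m_1m_2\Delta^2\ge\lambda n^2e^{-t^2/2}\Delta^2\gtrsim Qd.\tag{13}$$
By Lemma 3(a), the following hold except with negligible probability.

- $G_1$ has $\gtrsim m_1$ scores in $[x+3w,x+4w]$.
- $G_2$ has $\gtrsim m_2$ scores in $[-y+w,-y+2w]$, and $\lesssim m_2$ scores below $-y+5w$.

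For a set $B$ of $k$ samples, let $F_B(s)=\lambda\sum_{j\in B}h(s-s_j)$. This non-decreasing function is the mean of the net wins against $B$ of a sample with score $s$. If $\lambda k\ge1$, Lemma 3(b) shows that the net wins are within
$$D_k=L^2\sqrt{\lambda k}$$
of $F_B(s)$, except with negligible probability.

**Choosing the opponents.** If $x=t/2$, take $B=B_n=G_2$.

If $x<t/2$, then $m_1=\sqrt Q\,d$. Each score of $G_1$ in $[x+3w,x+4w]$ contributes at least $\lambda\Delta$ to $F_{G_1}(-y+5w)-F_{G_1}(-y+2w)$. This difference is therefore $\gtrsim\lambda m_1\Delta$. Since $3x^2\le t^2$, (13) gives
$$\frac{(\lambda m_1\Delta)^2}{\lambda n}=\frac{\lambda n^2e^{-3x^2/2}\Delta^2}{m_1}\gtrsim\sqrt Q.$$
The difference thus exceeds $2D_n$. Except with negligible probability, every sample of $G_2$ with score at most $-y+2w$ has fewer net wins than every sample with score at least $-y+5w$. Some $B=B_k$ contains all of the former and none of the latter. Its size satisfies $m_2\lesssim k\lesssim m_2$. Moreover, (13) gives $\lambda m_2\Delta^2\gtrsim\sqrt Q$, so $\lambda k\ge1$.

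In either case, condition on $G_1$, $G_2$, and the comparisons between them. This fixes $B$. Put $D=D_k$, $b_i=b_i^k$, and $x_*=x+3w$. The samples of $B$ with scores in $[-y+w,-y+2w]$ show that
$$\Gamma:=F_B(x_*)-F_B(0)\gtrsim\lambda m_2\Delta.$$
If $x<t/2$, then $\Gamma^2/D^2\gtrsim\lambda m_2\Delta^2\gtrsim\sqrt Q$, and so $\Gamma>4D$.

The pairs $(b_i,s_i)$, $i\in G_3$, are i.i.d. For a candidate (7), write $\bar a(s)=\mathbb E[a_i\mid s_i=s]$, which is non-decreasing. The integers chosen below are at most $CL^2\lambda n\le M_0$ in absolute value, so they are allowed in (7).

**Case $\Gamma>4D$.** Take $\tau=\lceil F_B(0)+D\rceil$, $\tau_1=0$, and $\tau_2=1$, so that $a_i=\mathbf 1_{b_i>\tau}$. Then $\bar a(0)$ is negligible and $\bar a(x_*)\ge1/2$. Hence $P:=\mathbb Ea_i\gtrsim e^{-x^2/2}\ge1/n$.

Two non-decreasing functions of $s_i$ are non-negatively correlated given $s_i>0$. Therefore
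$$\mathbb E[a_is_i]\ge\sqrt{2/\pi}\,\big(P-\bar a(0)\big)-\bar a(0)\ge P/2.$$
Splitting at $|s_i|=L$ gives $\mathbb E[a_i^2(1+s_i^2)]\le3L^2P$. Lemma 10 applies, since $A^2/V\gtrsim nP\gtrsim m_1\ge\sqrt Q\,d$.

**Case $\Gamma\le4D$.** Now $x=y=t/2$ and $k=n$. Take $\tau=\lfloor F_B(0)\rfloor$ and $\tau_1=\tau_2=\lceil6D\rceil$. Given $s_i=0$ or $s_i=x_*$, clipping occurs with negligible probability. By the Cauchy–Schwarz inequality, it changes the conditional mean by a negligible amount. Since $\Gamma\ge e^{-CL}$, we get $\bar a(x_*)-\bar a(0)\ge\Gamma/2$.

The product $(\bar a(s)-\bar a(0))s$ is non-negative for all $s$. Hence
$$n\mathbb E[a_is_i]=n\mathbb E\big[(\bar a(s_i)-\bar a(0))s_i\big]\ge nx_*\Pr(s_i\ge x_*)\frac\Gamma2\gtrsim\lambda m_1m_2\Delta=\lambda n^2e^{-t^2/4}\Delta.$$
We may take $V=CnD^2\lesssim\lambda n^2$. Then $A^2/V\gtrsim\lambda n^2e^{-t^2/2}\Delta^2\gtrsim Qd$, and Lemma 10 applies again. ∎

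## Appendix G. Proof of Lemma 12

Let $\phi=\angle(\psi,\theta)$. The variables $p_i$ and $z_i$ are independent, and
$$s_i-s_j=\alpha(p_i-p_j)+\sigma(z_i-z_j),\qquad\alpha=\frac{\cos\phi}{\|\psi\|},\quad\sigma=\sin\phi.\tag{14}$$
Here $|\alpha-1|\le L^{-7}$ and $r/3\le\sigma\le r$.

The mean and standard deviation of $p_i$ are within $2L^{-10}$ of $0$ and $1$. Since $u,v\le3\sqrt L$, the density of $p_i$ is within constant factors of $n_1/n$ on $[u-20w,u+20w]$. Likewise, it is within constant factors of $n_2/n$ on $[-v-20w,-v+20w]$.

Take the candidate whose $u',v'$ are nearest to $u,v$. For every $p\in\mathcal J$,
$$[t-4w,t+4w]\subset\mathcal I-p\subset[t-8w,t+8w].\tag{15}$$
Call a bin *relevant* if it meets the last interval. There are at most $1/r$ relevant bins.

**The fitted response.** By Lemma 3(a) and (9), the following hold except with negligible probability.

- All samples of $G_1\cup G_2$ have $|z_i|\le L$.
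- $G_2$ has $\gtrsim n_2$ predicted scores in $\mathcal J$.
- Every interval of length $r$ contains at most $C(rn_2+L^2)$ of these scores.

Condition on $G_2$ and fix a relevant bin. For $i\in G_1$, count the $j\in G_2$ with $p_j\in\mathcal J$ and $p_i-p_j$ in the bin. These counts are independent and bounded by $C(rn_2+L^2)$, and their total mean is $\gtrsim rn_1n_2$. Since $r>\epsilon$, the ratio of the total mean to the bound is $\gtrsim\min\{n_1,rn_1n_2\}\gtrsim Q$. By Lemma 3(a), the bin contains $\gtrsim rn_1n_2$ pairs. Also $\lambda rn_1n_2\gtrsim Q$ by (9), so by Lemma 3(b) it contains $\gtrsim\lambda rn_1n_2$ comparisons. These statements hold for all relevant bins, except with negligible probability.

Condition on features and comparison counts of $G_1\cup G_2$ with these properties, but not on the labels. Write $\hat h=\bar h+\xi$, where $\bar h$ is the conditional mean. The values of $\xi$ on the relevant bins are independent and centered, with variances
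$$\lesssim\kappa:=\frac1{\lambda rn_1n_2}.$$

For $x\in[t-8w,t+8w]$, let
$$\operatorname{osc}(x)=h(\alpha x+4rL)-h(\alpha x-4rL).$$
By (14), $\bar h(x)$ lies between the two values on the right. So does $h(s_i-s_j)$ whenever $p_i-p_j=x$ and $|z_i|,|z_j|\le L$. Since $4rL\le w$, both arguments lie in $[t-10w,t+10w]$. Writing $\operatorname{osc}$ as an integral of $h'$, Lemma 8 and Fubini's theorem give
$$\operatorname{osc}(x)\le20\Delta,\qquad\int_{t-8w}^{t+8w}\operatorname{osc}(x)\,dx\lesssim r\Delta.\tag{16}$$

**The first moment.** Let $\mathcal F$ be generated by $\hat h$ and the features of $G_3$. Given $\mathcal F$, the pairs $(a_i,z_i)$, $i\in G_4$, are i.i.d. The term $\hat h(p_i-p_j)$ does not depend on $z_i$. Applying Lemma 1 in $z_i$ gives, for any $i\in G_4$,
$$\mathbb E[a^\top z\mid\mathcal F]=\lambda n\sigma\sum_{j\in G_3:\,p_j\in\mathcal J}\mathbb E\big[\mathbf 1_{p_i\in\mathcal I}\,h'\big(\alpha(p_i-p_j)+\sigma(z_i-z_j)\big)\,\big|\,\mathcal F\big].$$
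All terms are non-negative. If $|z_i|,|z_j|\le L$, then by (15) the argument of $h'$ covers $[t-w,t+w]$ as $p_i$ runs over $\mathcal I$. Each term with $|z_j|\le L$ is therefore at least $c\Delta n_1/n$. Except with negligible probability, there are $\gtrsim n_2$ such terms. We may thus take
$$A\gtrsim\lambda rn_1n_2\Delta.\tag{17}$$

**The second moment.** Fix $i\in G_4$. Condition on $\hat h$ and on $X_i$ with $p_i\in\mathcal I$, and write $\mathbb E'$ for the remaining expectation. The entry $a_i$ is a sum of $n$ i.i.d. terms, one for each $j\in G_3$. Given $X_j$, the $j$-th term has variance at most $4\lambda\mathbf 1_{p_j\in\mathcal J}$ and mean $\lambda R_j$, where
$$R_j=\mathbf 1_{p_j\in\mathcal J}\big(h(s_i-s_j)-\hat h(p_i-p_j)\big).$$
Hence
$$\mathbb E'a_i^2\le C\lambda n_2+\lambda^2n\,\mathbb E'R_j^2+\lambda^2(n\,\mathbb E'R_j)^2.\tag{18}$$

Write $R_j=R_j'-R_j''$, where $R_j''=\mathbf 1_{p_j\in\mathcal J}\,\xi(p_i-p_j)$. Then
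$$|R_j'|\le\mathbf 1_{p_j\in\mathcal J}\operatorname{osc}(p_i-p_j)+2\cdot\mathbf 1_{\max\{|z_i|,|z_j|\}>L}.$$
The last indicator contributes a negligible amount to $n\mathbb E[a_i^2(1+z_i^2)]$, so we omit it. By (16), what remains of $R_j'$ satisfies
$$n\,\mathbb E'(R_j')^2\lesssim n_2r\Delta^2,\qquad(n\,\mathbb E'|R_j'|)^2\lesssim n_2^2r^2\Delta^2.$$

For $R_j''$, we also average over the labels that define $\xi$. For each relevant bin, the event that $p_j\in\mathcal J$ and $p_i-p_j$ lies in the bin has probability at most $Cn_2r/n$. Independence across bins gives
$$\mathbb E\big[n\,\mathbb E'(R_j'')^2\big]\lesssim n_2\kappa,\qquad\mathbb E\big[(n\,\mathbb E'R_j'')^2\big]\lesssim\frac1r(n_2r)^2\kappa.$$
After multiplication by $\lambda^2$, these two bounds are $\lambda n_2/(rn_1n_2)$ and $\lambda n_2/n_1$. By (9), both are absorbed by the first term of (18).

Since $n\Pr(p_i\in\mathcal I)\le Cn_1$ and $z_i$ is independent of $p_i$, we may take
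$$V\lesssim\lambda n_1n_2+\lambda^2n_1n_2r\Delta^2+\lambda^2n_1n_2^2r^2\Delta^2.$$
Together with (17), (9), and $r>\epsilon$, this gives
$$\frac{A^2}V\gtrsim\min\{\lambda n_1n_2r^2\Delta^2,\ rn_1n_2,\ n_1\}\gtrsim Qd.$$
Lemma 10 completes the proof. ∎

## Appendix H. Proof of Theorem 3

Let $S=s_1-s_2$. By Lemma 1 and (1),
$$c_1\beta=\mathbb E[Sh(S)]\,\theta=\frac{2\gamma(h)}{\sqrt\pi}\,\theta.$$
Write $\hat\beta_{\rm avg}=\hat\Sigma^{-1}U$, where $U$ is the average of the vectors $Y_m(X_{I_m}-X_{J_m})$. Since $\hat\Sigma$ is independent of $U$, Lemma 4 gives
$$\mathbb E\|\hat\beta_{\rm avg}-c_1\beta\|^2=\mathbb E\|U-c_1\beta\|^2+\eta\,\mathbb E\|U\|^2,\qquad0\le\eta\le Cd/N.\tag{19}$$

Given the features, $U$ is an average of $M$ i.i.d. vectors with mean
$$\bar U=\frac2{N^2}\sum_{i<j}k(X_i,X_j),\qquad k(X_i,X_j)=h(s_i-s_j)(X_i-X_j).$$
Thus $\mathbb E\|U-\bar U\|^2\le2d/M$ and $\mathbb E\bar U=(1-1/N)c_1\beta$. The kernel $k$ is symmetric. Let $k_1(x)=\mathbb Ek(x,X_2)$, and let $\operatorname{Var}$ denote the trace of the covariance. The variance formula for U-statistics [24] reads
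$$\operatorname{Var}\bar U=\frac{4(N-1)(N-2)}{N^3}\operatorname{Var}k_1+\frac{2(N-1)}{N^3}\operatorname{Var}k.\tag{20}$$
With $S'=s_1-s_3$, we have
$$\mathbb E\|k_1\|^2=\mathbb E\big[h(S)h(S')(SS'+d-1)\big],\tag{21}$$
where the term $d-1$ comes from the components orthogonal to $\theta$. The density of $(S,S')$ is
$$p(x,y)=\frac{1}{2\pi\sqrt3}\,e^{-(x^2-xy+y^2)/3}.$$

**Upper bound.** If $|x|=t+a$ and $|y|=t+b$ with $a,b\ge0$, then
$$x^2-xy+y^2\ge t^2+t(a+b)+(a^2+b^2)/2.$$
For the response $h_t$, (21) is therefore at most
$$Cd\,e^{-t^2/3}\Big(\int_0^\infty(1+t+a)\,e^{-ta/3-a^2/6}\,da\Big)^2\le Cd\,e^{-t^2/3}.$$
For a general response, we use (2), Minkowski's inequality, and then Jensen's inequality:
$$\big(\mathbb E\|k_1\|^2\big)^{1/2}\le C\sqrt d\int_0^\infty e^{-t^2/6}h'(t)\,dt\le C\sqrt d\,\gamma(h)^{2/3}.$$
Similarly, $h^2\le|h|$ gives
$$\mathbb E\|k\|^2\le\int_0^\infty\mathbb E\big[(S^2+2d)\mathbf 1_{|S|>t}\big]h'(t)\,dt\le Cd\int_0^\infty e^{-t^2/6}h'(t)\,dt\le Cd\,\gamma(h)^{2/3}.$$
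Substituting into (20) and using $\gamma(h)\ge\gamma$, we find
$$\frac{\mathbb E\|U-c_1\beta\|^2}{\|c_1\beta\|^2}\le C\Big(\frac d{M\gamma^2}+\frac d{N\gamma^{2/3}}+\frac d{N^2\gamma^{4/3}}+\frac1{N^2}\Big).$$
Since $N\gamma^{2/3}\ge1$, the second term dominates the last two. The upper bound now follows from (19) and $\|U\|^2\le2\|U-c_1\beta\|^2+2\|c_1\beta\|^2$.

**Lower bound.** It suffices to treat $h_T$. Indeed, the smooth approximations of Section 6 lie in $\mathcal P(\gamma)$, and their risks converge to that of $h_T$ by dominated convergence.

Let $\perp$ denote the component orthogonal to $\theta$. By (19), the mean squared error is at least
$$\mathbb E\|U^\perp\|^2=\frac{2(d-1)(1-1/N)}M+\Big(1-\frac1M\Big)\mathbb E\|\bar U^\perp\|^2\ge\frac{cd}M.$$
By Jensen's inequality, it is also at least $\mathbb E\|\bar U^\perp\|^2$. Applying (20) and (21) to the orthogonal components gives
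$$\mathbb E\|\bar U^\perp\|^2\ge\frac{cd}N\,\mathbb E[h_T(S)h_T(S')]=\frac{2cd}N\iint_{x,y>T}p(x,y)\big(1-e^{-2xy/3}\big)\,dx\,dy.$$
Since $T\ge1$, the square $[T,T+1/T]^2$ contributes at least $cT^{-2}e^{-T^2/3}$ to the integral. This is of order $\gamma^{4/3}/\log(1/\gamma)$. Dividing both lower bounds by $\|c_1\beta\|^2=4\gamma^2/\pi$ and averaging them completes the proof. ∎
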